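# Solving Showdown Poker with Lossless Learned Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in the classical model of poker, both the cards and the bets can be abstracted with no loss. The model has two players, independent hands with a fixed ranking and no ties, and an arbitrary betting tree. Once a player decides how often to take each betting action, one assignment of hands to actions is best against every opposing hand at once. It uses $k+1$ intervals of hand strength, where $k$ is the number of possible showdown pot sizes, and this number is tight. We obtain a regret minimizer that relearns its abstraction on every iteration, stores one regret per betting action, and has no approximation error. We also obtain an exact polynomial-time algorithm for von Neumann's continuous poker on any betting tree.

We then prove that in no-limit betting, small raises are never needed. With stacks of $S$ chips, some equilibrium makes only $O(\log S)$ wagers on any line of play. A no-limit betting round can therefore be solved exactly in time $S^{O(\log S)}$, although it has a continuum of hands and $2^{\Omega(\sqrt S)}$ betting sequences.

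## Introduction

The cost of solving an imperfect-information game is usually measured by the size of its tree. Linear programming (Koller, Megiddo, and von Stengel 1994) and counterfactual regret minimization (CFR; Zinkevich et al. 2008) both keep a variable for every action at every information set. Large games are therefore abstracted first, and the solution inherits whatever the abstraction gets wrong. Waugh et al. (2015) proposed learning the abstraction during the solve, by fitting a regressor to the regrets. Their method, Regression CFR (RCFR), reaches an equilibrium if the regressor can represent the regrets. Otherwise its guarantee has an error floor, as do those of its successors (Brown et al. 2019; D'Orazio et al. 2020).

Their motivating example is no-limit poker, whose tree is large for two reasons: there are many hands, and there are very many ways to bet. Both sets are structured, since hands are ordered by strength and wagers by size. This raises a basic question. *Can a solver use that structure to work with an object far smaller than the game, and still lose nothing?*

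To our knowledge, the question is unanswered even for the model of von Neumann and Morgenstern (1944), in which each hand is an independent real number. That model has been solved one family of betting trees at a time (*e.g.*, Bellman and Blackwell 1949; Karlin and Restrepo 1957; Newman 1959; Cutler 1975; Chen and Ankenman 2006; Spears 2026). The usual method is to guess which intervals of hands take which actions and then solve for the endpoints. Ganzfried and Sandholm (2010) automate the second step with a mixed-integer program, but the guess is still an input.

In this paper we answer the question for this model, with arbitrary hand distributions and arbitrary betting trees. We show that the best card abstraction is an explicit function of a player's betting frequencies (Theorem 1). Optimizing the frequencies alone then solves the game, either by regret minimization (Theorem 3) or exactly (Theorem 4). The same function shows that almost all no-limit betting sequences can be discarded (Theorem 5), which gives an exact quasi-polynomial algorithm. The model omits card removal and hands that improve, so these results do not solve Texas hold'em.

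## Showdown Games

A **showdown game** is played on a finite **betting tree** $\mathcal H$ with root $\emptyset$ and leaves $\mathcal Z$. Player $i\in\{1,2\}$ acts at the nodes $\mathcal H_i$, and $ha$ is the child of $h$ reached by action $a$. All actions are public.

Before the betting, player $i$ privately receives a **hand** $\xi_i\in\mathbb R$ drawn from a **range** $\mu_i$. The hands are independent and are equal with probability zero. At leaf $z$, player 1 pays player 2
$$w_z \ \text{ if } \xi_2>\xi_1, \qquad\qquad w_z-2p_z\ \text{ otherwise},$$
where $p_z\ge0$ is the **stake**. A showdown at which each player has committed $p$ chips has $w_z=p_z=p$. A fold has $p_z=0$. We write $\lambda_1<\dots<\lambda_k$ for the distinct positive stakes, assume $k\ge1$, and set $\lambda_0=0$ and $d_j=\lambda_j-\lambda_{j-1}$.

We state everything for player 1. The model is symmetric, so each statement also holds with the players exchanged.

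It is convenient to measure both hands against player 1's range. Let
$$s=\mu_1\big((\xi_1,\infty)\big)+U\,\mu_1(\{\xi_1\}),\qquad r=\mu_1\big((\xi_2,\infty)\big),$$
where $U$ is a uniform random number in $[0,1]$ that player 1 draws privately. Then $s$ is uniform on $[0,1]$, small values are strong, and almost surely player 1 has the better hand exactly when $s<r$. Let $G$ be the distribution of $r$. In von Neumann's model, $G$ is uniform.

A **strategy** $\sigma$ for player 1 gives a distribution over actions for each $h\in\mathcal H_1$, measurably in $s$. Let $\pi_h(s)$ be the product of player 1's action probabilities on the path to $h$. Define
$$m_h=\int_0^1\pi_h(s)\,ds,\qquad b_h(r)=\int_0^r\pi_h(s)\,ds .$$
We call $m=(m_h)$ the **frequencies** of $\sigma$. The quantity $b_h(r)$ is the part of $m_h$ that beats $r$. Frequencies lie in the polytope
$$\mathcal M=\Big\{m\ge0:\ m_\emptyset=1,\quad m_h=\sum_a m_{ha}\ \text{ on }\mathcal H_1,\quad m_{ha}=m_h\ \text{ on }\mathcal H_2\Big\}.$$
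Every measurable map $\pi:[0,1]\to\mathcal M$ arises from a strategy.

The **counterfactual best-response value** of player 2's hand $r$ is
$$v^\sigma_h(r)=\begin{cases}w_hm_h-2p_hb_h(r) & h\in\mathcal Z,\\ \sum_a v^\sigma_{ha}(r) & h\in\mathcal H_1,\\ \max_a v^\sigma_{ha}(r) & h\in\mathcal H_2.\end{cases}\tag{1}$$
The **loss** of $\sigma$ is $\int v^\sigma_\emptyset\,dG$, the amount that a best response wins against it.

Each player's maps $\pi$ form a convex weak\*-compact set, and the expected payoff is bilinear and separately continuous. By the minimax theorem of Sion (1958), the game has a value and both players have optimal strategies. The **exploitability** of $\sigma$ is its loss minus the value.

## Functional Card Abstraction

A strategy makes two kinds of decisions: how often to take each action, and with which hands. We show that the first determines the second. The tool is a function attached to each node of the betting tree. Write $(x)_+=\max\{0,x\}$, and let $\operatorname{cav}f$ be the least concave function above $f$ on $[0,\infty)$.

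**Definition 1** (Price curves). *For $m\in\mathcal M$ and $\lambda\geq0$, let*
$$W_h(\lambda)=\begin{cases}m_h\big(w_h-2(p_h-\lambda)_+\big) & h\in\mathcal Z,\\ \sum_a W_{ha}(\lambda) & h\in\mathcal H_1,\\ \big(\operatorname{cav}\max_a W_{ha}\big)(\lambda) & h\in\mathcal H_2.\end{cases}$$

Informally, $W_h(\lambda)$ is the least that player 1 would pay at $h$, facing one opposing hand, if stronger hands could be bought at $2\lambda$ per unit of probability. We write $W^m_h$ when the frequencies need to be named.

Each curve is concave and is affine between consecutive stakes (Lemma 1 in the appendix). Let $2n_j$ be the slope of $W_\emptyset$ on $(\lambda_{j-1},\lambda_j)$, and put $n_0=1$ and $n_{k+1}=0$. These **thresholds** are nonincreasing in $j$. They cut $[0,1]$ into $k+1$ **buckets** $(n_{j+1},n_j)$, some of which may be empty.

**Theorem 1.** *For every $m\in\mathcal M$ there is a strategy $\sigma^m$ with frequencies $m$ that plays all hands in a bucket identically, and that has the following property. For every strategy $\sigma$ with frequencies $m$ and every $r\in[0,1]$,*
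$$v^\sigma_\emptyset(r)\ \ge\ v^{\sigma^m}_\emptyset(r)\ =\ W_\emptyset(0)+2\sum_{j=1}^k d_j\,(n_j-r)_+ .$$
*The strategy $\sigma^m$ does not depend on $G$ and can be computed with $O(k|\mathcal H|)$ arithmetic operations.*

All proofs are in the appendix.

In words, any strategy can be compressed to $k+1$ intervals of hand strength without helping a single opposing hand. The same intervals serve the whole betting tree. Their number depends neither on the size of the deck nor on the number of betting sequences. A limit betting round with a cap of four wagers has $k=5$, so six buckets are lossless for every pair of ranges. In a finite deck, a hand that straddles a threshold picks its bucket at random through $U$.

Theorem 1 removes the hands from the problem. With $\Psi(n)=\int(n-r)_+\,dG(r)$, the loss of $\sigma^m$ is
$$\mathcal L(m)=W_\emptyset(0)+2\sum_{j=1}^k d_j\,\Psi(n_j),\tag{2}$$
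and the value of the game is $\min_{m\in\mathcal M}\mathcal L(m)$. Since $v^{\sigma^m}_\emptyset$ is convex, a mean-preserving spread of $G$ never hurts player 2. This confirms, for every betting tree, the players' maxim that a polarized range is an advantage.

## Frequency CFR

We now minimize $\mathcal L$ by regret minimization, using the standard guarantee for CFR.

**Theorem 2** (from Zinkevich et al. (2008)). *Consider a finite game with perfect recall, payoffs in an interval of length $D$, and at most $N$ actions at each of player 1's information sets $\mathcal I_1$. If player 1 runs regret-matching on counterfactual regrets, then against any sequence of $T$ opposing strategies its external regret is at most $D|\mathcal I_1|\sqrt{NT}$.*

We apply it to a **cardless game** $\Gamma^\circ$. The players move through the betting tree with no hands. At leaf $z$, player 2 names an index $j\in\{0,\dots,k\}$ and receives $w_z-2(p_z-\lambda_j)_+$. Player 1's sequence-form strategies in $\Gamma^\circ$ are the vectors in $\mathcal M$.

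Given $m$, we construct a **reply** $y$ for player 2 by passing weights $y_h(j)$ down the tree.

- At the root, let $j(r)$ be the number of indices $i\in\{1,\dots,k\}$ with $n_i\ge r$. Let $y_\emptyset$ be the distribution of $j(r)$ under $G$.
- At $h\in\mathcal H_1$, copy $y_h$ to every child.
- At $h\in\mathcal H_2$, the curve $W_h$ is an upper hull. So for each $j$ there are actions $a,a'$, indices $i,i'$ and $\tau\in[0,1]$ with
$$\lambda_j=\tau\lambda_i+(1-\tau)\lambda_{i'},\qquad W_h(\lambda_j)=\tau W_{ha}(\lambda_i)+(1-\tau)W_{ha'}(\lambda_{i'}).$$
Starting from zero, add $\tau y_h(j)$ to $y_{ha}(i)$ and $(1-\tau)y_h(j)$ to $y_{ha'}(i')$.

The total weight is one at the root, is copied at player 1's nodes, and is split at player 2's nodes. Thus $y$ is a sequence-form strategy in $\Gamma^\circ$, in which $y_z(j)$ is the weight of reaching $z$ and naming $j$.

> **Algorithm 1** Frequency CFR
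>
> $R\leftarrow0,\ \bar m\leftarrow0$
> **for** $t=1,\dots,T$ **do**
> &emsp; $m^t\leftarrow$ the strategy in $\Gamma^\circ$ given by regret-matching on $R$
> &emsp; Compute the price curves of $m^t$ and the reply $y^t$
> &emsp; Add to $R$ player 1's counterfactual regrets against $y^t$ in $\Gamma^\circ$
> &emsp; $\bar m\leftarrow\bar m+m^t/T$
> **end for**
> **return** $\sigma^{\bar m}$

**Theorem 3.** *Suppose the payoffs lie in an interval of length $D$ and player 1 has at most $N$ actions at any node. Then the output of Algorithm 1 has exploitability at most $D|\mathcal H_1|\sqrt{N/T}$ in the unabstracted game. Each iteration takes $O(k|\mathcal H|)$ arithmetic operations and $k$ evaluations of the distribution function of $G$.*

As in RCFR, the buckets follow the current policy and move on every iteration. Here the bound has no approximation term and does not involve the number of hands. Only $R$ and $\bar m$ are kept between iterations, which is what CFR would store for an abstraction with one bucket. No training data is retained, and the average strategy needs no separate approximator.

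### Exact Solutions

The same reduction gives a finite convex program. Its variables are $m$ and numbers $\omega_{h,j}$ standing for $W_h(\lambda_j)$.
$$\begin{aligned}
\text{minimize}\quad&\omega_{\emptyset,0}+2\sum_{j=1}^k d_j\Psi(n_j)\\
\text{subject to}\quad&m\in\mathcal M,\qquad n_j=\frac{\omega_{\emptyset,j}-\omega_{\emptyset,j-1}}{2d_j}\in[0,1],\\
&\omega_{z,j}=m_z\big(w_z-2(p_z-\lambda_j)_+\big)&&z\in\mathcal Z,\\
&\omega_{h,j}=\textstyle\sum_a\omega_{ha,j}&&h\in\mathcal H_1,\\
&\omega_{h,j}\ge\omega_{ha,j}&&h\in\mathcal H_2,\ \text{all }a,\\
&\frac{\omega_{h,j}-\omega_{h,j-1}}{d_j}\ge\frac{\omega_{h,j+1}-\omega_{h,j}}{d_{j+1}}&&h\in\mathcal H_2,\ 1\le j<k.
\end{aligned}\tag{3}$$
The constraints are linear and do not involve the ranges. In von Neumann's model the objective is $\omega_{\emptyset,0}+\sum_j d_jn_j^2$.

Call a range **simple** if it is a finite mixture of point masses and uniform distributions on intervals, with rational parameters.

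**Theorem 4.** *If $(m,\omega)$ solves (3), then $\sigma^m$ is an optimal strategy. With rational payoffs and simple ranges, an exact equilibrium can be computed in time polynomial in the description of the betting tree and the ranges. Its value, thresholds and action probabilities are rational.*

No qualitative guess about the equilibrium is required.

## No-Limit Betting

Theorem 4 is polynomial in the betting tree, which in no-limit poker is itself enormous. We now shrink the tree.

In a **no-limit round**, each player has already committed $c\ge1$ chips out of a total of $S$. Player 1 opens by checking or wagering. After a check, player 2 may check, which leads to a showdown, or wager. A player facing a wager may fold, call or wager again. If the opponent has committed $p$ chips, a **wager to $q$** raises one's own commitment to an integer $q$ with $p<q\le S$.

The rules may forbid some wagers, depending on the history. We assume only that a wager is legal whenever $q\ge2p$ or $q=S$. The usual minimum-raise rule satisfies this.

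Take $c=1$. With no minimum raise there are $2^{\Omega(S)}$ betting sequences. Under the usual rule, with a one-chip minimum bet, every integer partition of $S-1$ gives a legal sequence, so there are $2^{\Omega(\sqrt S)}$.

**Definition 2** (Pruned round). *At a node other than the root, where the opponent has committed $p$, a wager to $q$ is **small** if*
$$S>3p\ \text{ and }\ q\le\tfrac98\,p,\qquad\text{or}\qquad S\le3p\ \text{ and }\ q<S.$$
*The **pruned round** is obtained by deleting both players' small wagers.*

A wager to $3p$ is a pot-sized wager. The second case thus says that when going all-in costs at most the pot, no other size is kept.

**Theorem 5.** *For every pair of ranges, the pruned round and the full round have the same value. If $m$ minimizes $\mathcal L$ in the pruned round, then $\sigma^m$ has an explicit extension that is optimal in the full round and never makes a small wager.*

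Players know that a tiny wager earns little and reopens the betting. The proof makes this exact. Any defense against a pot-sized wager already concedes a certain amount to each opposing hand. From that defense we build an answer to every small wager, using folds, calls and one re-raise size, that concedes no more to any hand.

In the pruned round, the commitment grows by a factor of more than $9/8$ with every wager except possibly the opening one and a final all-in. A line of play therefore has at most $2+\log_{9/8}(S/c)$ wagers.

**Corollary 1.** *A no-limit round with simple ranges can be solved exactly in time $S^{O(1+\log(S/c))}$ times a polynomial in the description of the ranges. From the output, the action probabilities for any bucket at any history of the full round can be found with $\operatorname{poly}(S)$ arithmetic operations.*

### Relationship to Abstraction

The lossless abstraction of Gilpin and Sandholm (2007) merges hands that are strategically isomorphic, so it cannot merge distinct strengths in von Neumann's model. Our buckets do merge such hands. This is possible because the buckets are chosen together with the strategy, as Waugh et al. (2015) advocated. Discretizing the wagers gives bounded loss under regularity assumptions (Kroer and Sandholm 2015). Theorem 5 gives zero loss, and it also says how to answer wagers outside the abstraction.

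Several ingredients have precedents. Concave envelopes and conjugate functions are standard in games of incomplete information (Aumann and Maschler 1995; De Meyer 1996). Johanson et al. (2011) use the ordering of hands to evaluate showdowns quickly. Algorithm 1 resembles CFR-BR (Johanson et al. 2012), which minimizes regret in a fixed abstraction against an unabstracted best response. What is new is that one assignment of hands is best for all opposing hands simultaneously.

That property lets the results be used inside a larger game.

**Proposition 1.** *Consider a finite two-player zero-sum card game with public actions and perfect recall. Suppose that, given the public cards, the private cards are independent and the last betting round is a showdown game. Then each player has an optimal strategy for the whole game that uses $k+1$ buckets in each last round. Where that round is no-limit, the strategy also makes no small wager in it.*

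Split pots fall outside the model, but only hands that straddle a threshold are affected.

**Proposition 2.** *Suppose the ranges have finite support and ties split the pot. Give each player a private uniform tie-breaker, and let both play optimal strategies of the form $\sigma^m$ for the resulting showdown game. With the tie-breakers simulated privately, this is a $2\delta$-Nash equilibrium of the original game, where $\delta=k\lambda_k\max_\xi\mu_1(\{\xi\})\,\mu_2(\{\xi\})$.*

With $n$ equally likely hands, $\delta=k\lambda_k/n^2$.

## Worked Examples

In these examples $G$ is uniform and each player antes one chip.

### One Bet

In von Neumann's game, player 1 either checks to a showdown or wagers to $3$, and player 2 then folds or calls. If player 1 wagers with frequency $f$, then
$$W_\emptyset(\lambda)=-1+2(1-f)\min\{\lambda,1\}+\tfrac43f\min\{\lambda,3\}.$$
Hence $n_1=1-f/3$, $n_2=2f/3$ and $\mathcal L=f^2-2f/3$. The minimum is at $f=1/3$. Player 1 wagers with the best $2/9$ and the worst $1/9$ of the hands and wins $1/9$, which is the classical solution.

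Now let player 2 also wager to $3$ after a check, and let $g$ be the frequency with which player 1 checks and then calls. For $g\le(1-f)/2$,
$$n_1=2g+\tfrac23f,\qquad n_2=\tfrac12g+\tfrac23f,\qquad\mathcal L=1-2f-4g+n_1^2+2n_2^2 .$$
The minimum is at the interior point $f=1/4$, $g=1/3$. Player 2 wins $1/12$, and the thresholds are $1/3$ and $5/6$. The three buckets play as follows.

| Hands $s$ | Wager | Check, then call | Check, then fold |
|---|---|---|---|
| $(0,1/3)$ | $1/2$ | $1/2$ | $0$ |
| $(1/3,5/6)$ | $0$ | $1/3$ | $2/3$ |
| $(5/6,1)$ | $1/2$ | $0$ | $1/2$ |

### Many Bet Sizes

The number of buckets in Theorem 1 cannot be reduced.

**Proposition 3.** *Let $k\ge2$ and $1=\lambda_1<\dots<\lambda_k$. Suppose player 1 either checks to a showdown or wagers to one of $\lambda_2,\dots,\lambda_k$, and player 2 then folds or calls. No optimal strategy of player 1 is constant on each cell of a partition of $[0,1]$ into fewer than $k+1$ intervals.*

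## Future Work

We have shown that in showdown poker a small abstraction can be learned exactly, and that most of the no-limit betting tree is unnecessary. Three questions remain.

First, Corollary 1 is quasi-polynomial. We do not know whether a no-limit round can be solved in time polynomial in $S$, or whether $\Omega(\log S)$ wagers are ever required. We have not optimized the constant $9/8$.

Second, the proofs use the fact that the sets of hands beating different opposing hands are nested, and that every opposing hand faces the same range. Card removal breaks this. It would be useful to bound the number of extra buckets that it forces.

Third, before the last round a hand's strength is not a single number. Proposition 1 allows an exact last round to be combined with regression in the earlier ones. Whether those rounds have compact lossless representations of their own is open.

# Appendix

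### Proof of Theorem 1

Fix $m\in\mathcal M$.

**Lemma 1.** *Each $W_h$ is concave, affine on each $[\lambda_{j-1},\lambda_j]$, and constant on $[\lambda_k,\infty)$. Its slopes lie in $[0,2m_h]$.*

*Proof.* This is clear at a leaf and is preserved by the sum at $h\in\mathcal H_1$.

At $h\in\mathcal H_2$, the function $\max_aW_{ha}$ is nondecreasing, $2m_h$-Lipschitz, convex on each $[\lambda_{j-1},\lambda_j]$, and constant after $\lambda_k$. Its concave envelope is therefore the upper hull of its values at $\lambda_0,\dots,\lambda_k$, continued by a constant. The slopes of the hull are slopes of chords, so they lie in $[0,2m_h]$. $\square$

Let $2n_{h,j}$ be the slope of $W_h$ on $(\lambda_{j-1},\lambda_j)$, with $n_{h,0}=m_h$ and $n_{h,k+1}=0$. These numbers are nonincreasing in $j$. For $b\in[0,m_h]$, define
$$V_h(b)=\max_{\lambda\ge0}\big\{W_h(\lambda)-2\lambda b\big\}=W_h(0)+2\sum_{j=1}^kd_j(n_{h,j}-b)_+ .\tag{4}$$
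The second equality holds because the maximand has slope $2(n_{h,j}-b)$ on $(\lambda_{j-1},\lambda_j)$ and slope $-2b$ after $\lambda_k$. For the same reason,
$$\lambda_j\text{ attains the maximum whenever }n_{h,j+1}\le b\le n_{h,j}.\tag{5}$$

**Lemma 2.** *If $\sigma$ has frequencies $m$, then for all $h$, $r$ and $\lambda\ge0$,*
$$v_h^\sigma(r)+2\lambda b_h(r)\ge W_h(\lambda).$$

*Proof.* We use induction from the leaves. At a leaf, the left side is $w_hm_h-2(p_h-\lambda)b_h(r)$, and the claim follows from $0\le b_h(r)\le m_h$. At $h\in\mathcal H_1$, add the inequalities for the children.

At $h\in\mathcal H_2$, we have $b_{ha}=b_h$ and $v^\sigma_h\ge v^\sigma_{ha}$. The left side is thus an affine function of $\lambda$ that lies above every $W_{ha}$, and hence above their concave envelope. $\square$

Since $b_\emptyset(r)=r$, Lemma 2 gives $v^\sigma_\emptyset\ge V_\emptyset$. It remains to attain this bound.

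*Allocating the hands.* At $h\in\mathcal H_1$, we have $n_{h,j}=\sum_an_{ha,j}$ for $j=0,\dots,k+1$. Let $\phi_{ha}:[0,m_h]\to[0,m_{ha}]$ send each $n_{h,j}$ to $n_{ha,j}$ and be affine in between. This is well defined, because $n_{h,j}=n_{h,j+1}$ forces the same equality at every child. The maps $\phi_{ha}$ are nondecreasing and sum to the identity. At $h\in\mathcal H_2$, let each $\phi_{ha}$ be the identity.

Set $\tilde b_\emptyset(r)=r$ and $\tilde b_{ha}=\phi_{ha}\circ\tilde b_h$. Each $\tilde b_h$ is nondecreasing, with $\tilde b_h(0)=0$ and $\tilde b_h(1)=m_h$.

We claim that recursion (1), run with $\tilde b$ in place of $b$, gives $V_h(\tilde b_h(r))$ at every node $h$.

- At a leaf, $\lambda=p_h$ is a maximizer in (4), so $V_h(b)=w_hm_h-2p_hb$.
- At $h\in\mathcal H_1$, suppose $b\in[n_{h,j+1},n_{h,j}]$. Then $\phi_{ha}(b)\in[n_{ha,j+1},n_{ha,j}]$. By (5), the same $\lambda_j$ is a maximizer at $h$ and at all its children, so $\sum_aV_{ha}(\phi_{ha}(b))=V_h(b)$.
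- At $h\in\mathcal H_2$, a function and its concave envelope have the same affine majorants, so $\max_aV_{ha}(b)=V_h(b)$.

*Passing to common buckets.* Let $b_h$ agree with $\tilde b_h$ at the root thresholds $n_0,\dots,n_{k+1}$ and be affine in between. On each nonempty bucket, the slopes of the functions $b_h$ form a vector in $\mathcal M$. These vectors define a strategy $\sigma^m$. It is constant on buckets, has frequencies $m$, and has the $b_h$ as its cumulative masses.

The root value in (1) is a convex function of $(b_z(r))_{z\in\mathcal Z}$, so $v_\emptyset^{\sigma^m}$ is convex on each bucket. By the claim, it equals $V_\emptyset$ at the bucket's endpoints. By (4), $V_\emptyset$ is affine on the bucket. Hence $v^{\sigma^m}_\emptyset\le V_\emptyset$, and Lemma 2 gives equality.

*Cost.* Sums, maxima and upper hulls of $k+1$ sorted points take $O(k)$ operations per edge. Applying $\phi_{ha}$ to the sorted list $(\tilde b_h(n_j))_j$ is a merge, which also takes $O(k)$. $\square$

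### Proof of Theorem 3

Let $y$ be the reply to some $m'\in\mathcal M$, and let $j(r)$ be the index used to construct it. For any $m\in\mathcal M$ and any internal node $h$,
$$\sum_jy_h(j)\,W^m_h(\lambda_j)\ \ge\ \sum_a\sum_jy_{ha}(j)\,W^m_{ha}(\lambda_j).$$
At player 1's nodes this is an equality. At player 2's nodes it holds because $W^m_h$ is concave and lies above each $W^m_{ha}$, and it is an equality when $m=m'$.

Let $u(m,y)=\sum_{z,j}y_z(j)W^m_z(\lambda_j)$. This is player 2's payoff in $\Gamma^\circ$, and it is linear in $m$. Put $K=2\int\lambda_{j(r)}\,r\,dG(r)$. Using (4) and then the inequality above at every node,
$$\mathcal L(m)\ \ge\ \int\Big(W^m_\emptyset(\lambda_{j(r)})-2\lambda_{j(r)}r\Big)\,dG(r)\ \ge\ u(m,y)-K .$$
Both inequalities are tight at $m=m'$, the first by (5).

Thus $\mathcal L$ has a supporting affine function at every point, and so it is convex. For any $m\in\mathcal M$,
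$$\mathcal L(\bar m)-\mathcal L(m)\ \le\ \frac1T\sum_{t=1}^T\big(\mathcal L(m^t)-\mathcal L(m)\big)\ \le\ \frac1T\sum_{t=1}^T\big(u(m^t,y^t)-u(m,y^t)\big).$$
The payoffs of $\Gamma^\circ$ at $z$ lie in $[w_z-2p_z,w_z]$, and player 1's information sets there are the nodes $\mathcal H_1$. Theorem 2 bounds the right side by $D|\mathcal H_1|\sqrt{N/T}$. The curves, the reply and the regret update each take $O(k)$ operations per edge. $\square$

### Proof of Theorem 4

For every $m\in\mathcal M$, the choice $\omega_{h,j}=W^m_h(\lambda_j)$ is feasible in (3) and has objective $\mathcal L(m)$.

Conversely, let $(m,\omega)$ be feasible. By induction from the leaves, each $\omega_{h,\cdot}$ interpolates to a concave function on $[0,\lambda_k]$ and satisfies $\omega_{h,j}\ge W^m_h(\lambda_j)$. As in (4), the objective equals $\int\max_j(\omega_{\emptyset,j}-2\lambda_jr)\,dG(r)$, which is at least $\mathcal L(m)$. So a solution of (3) minimizes $\mathcal L$, and $\sigma^m$ is optimal by Theorem 1.

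If both ranges are simple, then $G$ is simple and has a description of polynomial size. A point mass at $\alpha$ contributes to $\Psi(n)$ a multiple of
$$\min\{e' : e'\ge0,\ e'\ge n-\alpha\}.$$
A uniform component on $[\alpha,\beta]$ contributes a multiple of
$$\min\Big\{\frac{e^2}{2(\beta-\alpha)}+e'\ :\ e,e'\ge0,\ e+e'\ge n-\alpha\Big\}.$$
With these auxiliary variables, (3) is a convex quadratic program with rational data and polynomial size. When such a program has an optimum, a rational optimum can be computed in polynomial time (Kozlov, Tarasov, and Khachiyan 1979).

Computing $\sigma^m$ from $m$ keeps all numbers at polynomial length. The upward pass uses only sums and interpolation between stakes. The downward pass composes, along each path, affine maps whose coefficients come from the upward pass. Repeating the computation for player 2 gives an equilibrium. $\square$

### Proof of Theorem 5

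**Lemma 3.** *Fix frequencies for player 1 in the pruned round. Let $h$ be a node of the pruned round at which player 2 could make a small wager to $q$ in the full round. Then player 1 has frequencies below that wager, using no small wagers, such that $W_{hq}\le W_h$. Here $W_h$ is computed in the pruned round.*

*Proof.* If $m_h=0$, all the curves involved vanish. Otherwise scale so that $m_h=1$.

Let $p$ be player 1's commitment at $h$. Since $h$ is not the root, player 2 can call or check to a showdown with stake $p$. Therefore
$$W_h(0)\ge-p,\qquad W_h(p)\ge p.$$
Write $W_h(0)=p-\gamma$, so that $\gamma\le2p$. If $\gamma\le0$, let player 1 always fold to the small wager. Then $W_{hq}\equiv p\le W_h$, since $W_h$ is nondecreasing. From now on assume $\gamma>0$.

Define constants according to the depth of the stacks.

| | $x$ | $\ell$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| $S>3p$ | $3p$ | $6p$ | $9/20$ | $3/10$ |
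| $S\le3p$ | $S$ | $S$ | $\frac{S}{2(S+p)}$ | $\frac{S}{S+p}$ |

Let $\theta(\lambda)=\min\{\lambda,\ell\}/(2x)$. In both cases $p<q<x\le\ell$, and
$$\alpha+\beta\,\theta(p)=\frac12,\qquad\alpha+\beta\,\theta(\ell)=\frac{x}{x+p}.\tag{6}$$

*Step 1: a lower bound on $W_h$.* The wager to $x$ is legal and belongs to the pruned round. Consider any response to it other than folding, with frequency $f$ and curve $W$. We claim that
$$W(0)\ge-xf,\qquad W(2x)\ge xf.$$
For a call, both hold with equality.

After a re-raise to $x'>x$, player 2 can fold or call. So $W(0)\ge-xf$, and $W(\lambda)\ge x'f$ for $\lambda\ge x'$. This proves the claim if $x'\le2x$. If $x'>2x$, concavity gives
$$W(2x)\ge f\Big(-x+\frac{2x}{x'}(x+x')\Big)\ge xf .$$

Let $M$ be the total frequency of these responses. A fold pays player 2 exactly $p$, so
$$W_h(0)\ge p-(x+p)M,\qquad W_h(2x)\ge p+(x-p)M.$$
The first inequality gives $M\ge\gamma/(x+p)$. The second then gives
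$$W_h(2x)\ \ge\ p+\gamma\,\frac{x-p}{x+p}\ =\ p-\gamma+2\gamma\,\frac{x}{x+p}.$$
We have $W_h(\ell)=W_h(2x)$, because either $\ell=2x$, or $\ell=S$ and $W_h$ is constant beyond $S$. Also $W_h(p)\ge p-\gamma+2\gamma\cdot\frac12$. By (6), concavity and monotonicity,
$$W_h(\lambda)\ \ge\ p-\gamma+2\gamma\big(\alpha+\beta\,\theta(\lambda)\big)\qquad\text{for all }\lambda\ge p.\tag{7}$$

*Step 2: the answer to the small wager.* Let
$$\eta=\frac1{p+q}-\frac\beta{q+x},\qquad e=\frac{\gamma\beta}{q+x}.$$
Since $\beta<1$ and $x>p$, we have $\eta>0$. Player 1 calls with frequency $\gamma\eta$, re-raises to $x$ with frequency $e$, and otherwise folds. The first two frequencies sum to $\gamma/(p+q)<1$.

The re-raise is legal, since $x=S$ or $x\ge2q$. If player 2 then wagers to $x'>x$, player 1 calls a fraction $(q+x)/(x+x')$ of the time and otherwise folds.

At the node after the re-raise, player 2's options have the following curves.
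$$\begin{aligned}
\text{fold:}&\quad -eq,\\
\text{call:}&\quad e\big(-x+2\min\{\lambda,x\}\big),\\
\text{wager to }x'\text{:}&\quad e\Big(-q+2(q+x)\frac{\min\{\lambda,x'\}}{x+x'}\Big).
\end{aligned}$$
Each lies below the concave function $e\big(-q+2(q+x)\theta(\lambda)\big)$. This is immediate for the fold. For the call, compare the two at $\lambda=0$ and $\lambda=x$; both are affine in between, and the call's curve is constant afterwards. A further wager is possible only when $S>3p$, and then
$$\frac{\min\{\lambda,x'\}}{x+x'}\le\min\Big\{\frac{\lambda}{2x},1\Big\}=\theta(\lambda).$$
The concave envelope obeys the same bound. Adding the curves of player 1's fold and call gives
$$W_{hq}(\lambda)\ \le\ p-\gamma+2\gamma\big(\eta\min\{\lambda,q\}+\beta\,\theta(\lambda)\big).\tag{8}$$

*Step 3: comparison.* We show that $\eta q\le\alpha$. If $S>3p$, put $t=q/p\le9/8$. Then
$$\eta q=\frac{t}{1+t}-\frac{3t}{10(t+3)} .$$
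This is increasing in $t$, and at $t=9/8$ it equals $\frac9{17}-\frac9{110}<\frac9{20}$.

If $S\le3p$, then
$$\alpha-\eta q=\frac{(S-q)\big(2pq-S(q-p)\big)}{2(p+q)(S+p)(S+q)} .$$
This is positive, because $2pq-S(q-p)\ge p(3p-q)>0$.

By (7), the right side of (8) is therefore at most $W_h(\lambda)$ for $\lambda\ge q$. On $[0,q]$ it is affine and equals $W_h$ at $0$, so by concavity it is at most $W_h$ there too. Thus $W_{hq}\le W_h$.

*Step 4: avoiding a small re-raise.* The re-raise to $x$ is itself small only if $3p<S\le3q$. In that case use the second row of the table instead, so that the re-raise is all-in. Steps 1 and 2 hold as they do for $S\le 3p$, with no further wager possible. In Step 3, $q\le9p/8$ gives $S(q-p)\le3q\cdot p/8<2pq$, so again $\eta q\le\alpha$. $\square$

Now let $m$ minimize $\mathcal L$ in the pruned round, whose value is $u^*$. Extend $m$ to the full round as follows. Give frequency zero to player 1's small wagers, and use Lemma 3 below each small wager that player 2 can make from a node of the pruned round.

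By induction from the leaves, every node of the pruned round keeps its curve. At player 1's nodes, the new children have the zero curve. At player 2's nodes, the new children lie below the existing concave envelope.

In particular $W_\emptyset$ is unchanged, and any new stakes only add empty buckets. By Theorem 1, the strategy for the extended frequencies has loss $u^*$ in the full round. Its construction agrees with that of $\sigma^m$ on the pruned round.

Lemma 3 does not use which player opens. The same argument therefore gives player 2 a strategy that guarantees $u^*$ in the full round. Both strategies are thus optimal. $\square$

### Proof of Corollary 1

A line of the pruned round has at most $2+\log_{9/8}(S/c)$ wagers and at most two other actions. Each node has at most $S+1$ children. The pruned round therefore has $S^{O(1+\log(S/c))}$ nodes. Solve it by Theorem 4, and store the curves and the numbers $\tilde b_h(n_j)$.

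Below an opposing small wager, the extension of Lemma 3 gives positive frequency to $O(S)$ nodes. The construction of Theorem 1 can be carried out on these nodes when needed, with $\operatorname{poly}(S)$ operations. Play at nodes of frequency zero is arbitrary. $\square$

### Proof of Proposition 1

Fix a strategy for player 1 and a public history at which the last round begins. If player 1's own play never reaches it, there is nothing to change. Otherwise, let $\mu_1$ be the distribution of player 1's hand, weighted by player 1's own reach probability.

By independence, the counterfactual best-response value of each opposing hand is a nonnegative multiple of $v^\sigma_\emptyset(r)$. The multiplier does not depend on play in the last round. Player 2's best-response value in the whole game is nondecreasing in these values. By Theorem 1, replacing each last-round strategy by $\sigma^m$, with the same frequencies, cannot increase it.

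For the second claim, start from an equilibrium of the game whose no-limit last rounds are pruned. Make this replacement for both players and extend by Lemma 3. No counterfactual best-response value at the start of a last round increases. Each strategy therefore guarantees the value of the pruned game in the full game, so both are optimal. $\square$

### Proof of Proposition 2

Let $u^*$ be the value of the game with tie-breakers. Fix any strategy of player 2 in the original game, and regard it as a strategy that ignores its tie-breaker. The payoffs of the two games differ only on ties.

Consider a tie at a hand where player 1's strategy also ignores the tie-breaker. The winner of the tie-break is then a fair coin independent of the betting, so the expected difference is zero.

Player 1's strategy depends on the tie-breaker for at most $k$ hands, those that contain a threshold. A tie at one of these changes the payoff by at most $\lambda_k$. So player 1 concedes at most $u^*+\delta$. Symmetrically, player 2 secures at least $u^*-\delta$. $\square$

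### Proof of Proposition 3

Let $m_i$ be the frequency of the action with stake $\lambda_i$, where $i=1$ is the check. Its curve is
$$W_i(\lambda)=m_i\big(-1+(1+\lambda_i)\min\{\lambda/\lambda_i,1\}\big).$$
Hence $n_j=\sum_{i\ge j}m_i(1+\lambda_i)/(2\lambda_i)$ and $\mathcal L=-1+\sum_jd_jn_j^2$. Summing by parts, the constraint $\sum_im_i=1$ becomes
$$\sum_{j=1}^k\frac{2d_jn_j}{(1+\lambda_j)(1+\lambda_{j-1})}=1.$$
By Cauchy–Schwarz, the unique minimizer has $n_j\propto1/\big((1+\lambda_j)(1+\lambda_{j-1})\big)$. These numbers are positive and strictly decreasing, so every $m_i$ is positive and the minimizer is feasible. Also $n_1<1$. All $k+1$ buckets are therefore nonempty.

By Theorem 1, any optimal $\sigma$ has these frequencies and satisfies $v^\sigma_\emptyset=V_\emptyset$ almost everywhere. By continuity, this holds everywhere.

Take $r$ in bucket $j\ge1$. Lemma 2 is tight at the root for $\lambda=\lambda_j$, so it is tight at every child $i$. Thus $2b_i(r)$ is a supergradient of $W_i$ at $\lambda_j$. For $i\ne j$, the curve $W_i$ is differentiable there, so $b_i$ is constant on the bucket. Almost every hand in bucket $j$ therefore takes action $j$.

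Bucket $1$ has length $m_1$, so it accounts for all the checks, and hands in bucket $0$ almost never check. Adjacent buckets thus use disjoint sets of actions, and $\sigma$ must change at each of the $k$ thresholds. $\square$
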